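# A Short Proof of the Localized Rademacher Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of the error bounds of Bartlett, Bousquet and Mendelson in terms of local Rademacher averages. Talagrand's inequality is replaced by a short supermartingale argument, and the constants improve slightly.

## 1 Introduction

This article concerns the main result of Bartlett, Bousquet and Mendelson [1, Theorems 3 and 4]. Take a bounded class of functions whose variances are controlled by their expectations. The result says that, uniformly over the class, the expectation $Pf$ exceeds a multiple of the empirical mean $P_nf$ by at most a term of order $r_0+x/n$, except with probability $e^{-x}$. Here $r_0$ is the fixed point of an upper bound on the local Rademacher averages

$$\mathbb E\left[\sup_{f\in\mathcal F,\ Pf^2\le r}\Big|\frac1n\sum_{i=1}^n\sigma_if(X_i)\Big|\right].$$

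The proof in [1] builds on work of Koltchinskii and Panchenko [5] and of Massart [9]. It rescales the class, peels it into shells, and applies Bousquet's version [3] of Talagrand's inequality [13]. The journal version [2] and the recent account [6] rely on the same inequality, and this is where the difficulty lies. Its proofs go through tensorization of entropy and a differential inequality [7, 3], or through concentration theorems for product measures [13, 10, 12]. Offset Rademacher averages [8] give another way to localize, but the exponential tail bounds of Kanade, Rebeschini and Vaškevičius [4] again use the entropy method, in the form of an exponential Efron–Stein inequality.

We show that none of this machinery is needed. The bounds of [1] can afford to lose a constant factor in the expected supremum of an empirical process. We therefore multiply every summand of the process by a constant $C>1$, and then remove this factor from one summand at a time. Each removal pays for the convexity of the exponential, up to the variance of a single function. The whole proof uses only Taylor's formula, the inequalities of Jensen and Markov, and one elementary integral. No result from the literature is invoked.

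We obtain Theorem 3 of [1] as stated there, with 280 in place of 300. Theorem 4 of [1] is not correct as printed: its complexity term lacks a factor of the variance constant $B$, and its coefficient $K/(K-1)$ cannot be allowed to blow up when $P_nf<0$. We prove the printed statement for $K\ge2$ and $B\le2$, we prove it for all $K$ and $B$ with these two points repaired, and we show by an example that both repairs are necessary.

Section 2 fixes the notation. Section 3 bounds the expectation of a weighted supremum, and Section 4 contains the concentration argument. In Section 5 the two are combined to give the error bounds.

## 2 Definitions and Notation

Let $X_1,\dots,X_n$ be independent with law $P$. In a learning problem, each $X_i$ stands for an input together with its label. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample, and write

$$Pf=\mathbb E f(X_1),\qquad P_nf=\frac1n\sum_{i=1}^nf(X_i),\qquad R_nf=\frac1n\sum_{i=1}^n\sigma_if(X_i).$$

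All functions are bounded and measurable. To avoid questions of measurability, classes are countable, as they are in the concentration theorem used in [1]. The supremum of $|R_nf|$ over an empty class is $0$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

## 3 Local Averages and Weighted Suprema

Let $T:\mathcal F\to[0,\infty)$ measure the size of the members of $\mathcal F$. Later, $T(f)$ will be $Pf$ or $Pf^2$. The complexity assumption of [1] is that, for some function $\phi$ and all $s>0$,

$$\Phi(s):=\mathbb E\left[\sup_{f\in\mathcal F,\ T(f)\le s}|R_nf|\right]\le\phi(s),\qquad \frac{\phi(s)}{\sqrt s}\ \text{ is non-increasing},\qquad \phi(r_0)=r_0. \tag{1}$$

As in [2], the fixed point $r_0$ is understood to be positive. Since $\Phi$ is non-decreasing, (1) gives

$$\Phi(s)\le\phi(s\vee r_0)\le\sqrt{r_0(s\vee r_0)}\le r_0+\sqrt{r_0s}. \tag{2}$$

The weights in the next lemma are of the kind used by Massart [9]. The proof is the classical symmetrization argument, followed by an integral which does the work of peeling.

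**Lemma 1.** *Let $\mathcal F$ be a finite class satisfying (1). For $r>0$, set*

$$w(f)=\frac r{r+T(f)},\qquad V=\max_{f\in\mathcal F}\,w(f)(Pf-P_nf).$$

*Then $\mathbb EV\le 2r_0+\pi\sqrt{rr_0}$.*

*Proof.* Let $(X_i')$ be an independent copy of the sample. Exchanging $X_i$ with $X_i'$ does not change the joint law, so Jensen's inequality gives

$$\mathbb EV\le\mathbb E\max_f\frac{w(f)}n\sum_{i=1}^n\sigma_i\big(f(X_i')-f(X_i)\big)\le2\,\mathbb E\max_fw(f)|R_nf|.$$

Now $w(f)=\int_0^\infty\mathbf 1\{T(f)\le s\}\,r(r+s)^{-2}\,ds$. Taking the maximum inside the integral and using (2), we get

$$\mathbb E\max_fw(f)|R_nf|\le\int_0^\infty\big(r_0+\sqrt{r_0s}\big)\frac{r\,ds}{(r+s)^2}=r_0+\frac\pi2\sqrt{rr_0}.\qquad\square$$

## 4 A Concentration Result

The following bound takes the place of Talagrand's inequality.

**Theorem 1.** *Let $b,v\ge0$, and let $\mathcal G$ be a finite class of functions with $Pg=0$, $g\le b$ and $Pg^2\le v$. Set $Z=\max_{g\in\mathcal G}\sum_{i=1}^ng(X_i)$. Then for every $\lambda>0$,*

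$$\log\mathbb Ee^{\lambda Z}\le e^{\lambda b}\left(\lambda\,\mathbb EZ+\frac{n\lambda^2v}2\right).$$

*Proof.* Replacing $\mathcal G$ by $\lambda\mathcal G$, we may take $\lambda=1$. Put $C=e^b\ge1$ and

$$Z_k=\max_{g\in\mathcal G}\Big(\sum_{i\le k}g(X_i)+C\sum_{i>k}g(X_i)\Big),$$

so that $Z_0=CZ$ and $Z_n=Z$. Let $\mathbb E_k$ denote conditional expectation given $X_1,\dots,X_k$. It suffices to show that for $1\le k\le n$,

$$\mathbb E_{k-1}\exp(\mathbb E_kZ_k)\le\exp\big(\mathbb E_{k-1}Z_{k-1}+Cv/2\big), \tag{3}$$

because iterating (3) gives $\mathbb Ee^Z\le\exp(C\,\mathbb EZ+nCv/2)$.

Fix $k$ and leave out the $k$th summand by setting

$$a(g)=\sum_{i<k}g(X_i)+C\sum_{i>k}g(X_i).$$

Let $h$ be the first maximizer of $a$ in a fixed ordering of $\mathcal G$, and let $A=a(h)$. Neither $h$ nor $A$ depends on $X_k$. Consider

$$D=Z_k-A=\max_{g\in\mathcal G}\big(a(g)-A+g(X_k)\big).$$

The term $a(g)-A$ is nonpositive and vanishes at $g=h$. In particular, multiplying it by $C$ cannot increase it. Hence

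$$h(X_k)\le D\le b\qquad\text{and}\qquad CD\le Z_{k-1}-A.$$

On $(-\infty,b]$ the function $e^u-Cu$ is non-increasing, and $e^u\le1+u+Cu^2/2$ by Taylor's formula. Therefore

$$e^D\le CD+e^{h(X_k)}-Ch(X_k)\le 1+Z_{k-1}-A+(1-C)h(X_k)+\frac C2h(X_k)^2.$$

Given $(X_i)_{i\ne k}$, the variable $h(X_k)$ has mean zero and second moment at most $v$. Using Jensen's inequality, then the last display, then $1+u\le e^u$, we obtain

$$\mathbb E_{k-1}\exp(\mathbb E_kZ_k-\mathbb E_kA)\le\mathbb E_{k-1}e^D\le\exp\big(\mathbb E_{k-1}Z_{k-1}-\mathbb E_{k-1}A+Cv/2\big).$$

Since $A$ does not depend on $X_k$, we have $\mathbb E_kA=\mathbb E_{k-1}A$. This term cancels, and (3) follows. $\square$

Several ingredients of this proof have a history. Martingales were applied to norms of sums by Yurinskii [14], but that method leads to $P\sup_gg^2$ in place of $\sup_gPg^2$, which is too large for localization. The comparison with the maximizer $h$ computed without $X_k$ is also used in [3]. Changing one summand at a time is Lindeberg's device. Expected suprema in which the future terms carry an extra constant factor serve as potentials in online learning; see Rakhlin, Shamir and Sridharan [11]. We have not found the supermartingale inequality (3) in the literature.

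## 5 Error Bounds from Local Averages

### 5.1 A Uniform Deviation Bound

Both theorems of [1] follow from one inequality, which needs no relation between variance and expectation.

**Theorem 2.** *Let $\mathcal F$ satisfy (1), and let $0<b\le2\le M$. Assume that $\operatorname{Var}f\le T(f)$ and $Pf-f\le b$ for all $f\in\mathcal F$. Then for every $x>0$, with probability larger than $1-e^{-x}$, all $f\in\mathcal F$ satisfy*

$$Pf-P_nf\le\frac{T(f)}M+\varepsilon,\qquad\text{where}\quad\varepsilon=70Mr_0+\frac{(2M+5b)x}{2n}.$$

*Proof.* Suppose first that $\mathcal F$ is finite, and define $w$ and $V$ as in Lemma 1 with $r=M\varepsilon$. Since $\varepsilon/w(f)=\varepsilon+T(f)/M$, the desired event is exactly $\{V\le\varepsilon\}$.

The functions $g=w(f)(Pf-f)$ satisfy $Pg=0$, $g\le b$ and $Pg^2\le r^2T(f)/(r+T(f))^2\le r/4$. By Markov's inequality and Theorem 1, with $C=e^{\lambda b}$,

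$$\mathbb P(V>\varepsilon)\le\exp\Big(\lambda n\big(C\,\mathbb EV+C\lambda r/8-\varepsilon\big)\Big).$$

Choose $\lambda=4/(2M+5b)$. Then $C\le e^{4/7}<1.8$ and $C\lambda\le\lambda/(1-\lambda b)\le2/M$, so $C\lambda r/8\le\varepsilon/4$. By Lemma 1 and the inequality $st\le s^2/4+t^2$,

$$C\,\mathbb EV\le2Cr_0+C\pi\sqrt{M\varepsilon r_0}\le\frac\varepsilon4+(C+C^2\pi^2)Mr_0\le\frac\varepsilon4+34Mr_0.$$

Since $\varepsilon/2=35Mr_0+x/(\lambda n)$, we conclude that

$$\mathbb P(V>\varepsilon)\le e^{-x-\lambda nMr_0}<e^{-x}.$$

A countable class is an increasing union of finite classes, each of which satisfies (1). The corresponding events $\{V>\varepsilon\}$ increase, so their union obeys the same bound. $\square$

### 5.2 The Error Bounds

We number the next two statements as in [1]. The first concerns nonnegative functions.

**Theorem 3.** *Let $\mathcal F$ consist of $[0,1]$-valued functions and satisfy (1) with $T(f)=Pf$. Let $K>1$ and $x>0$. With probability larger than $1-e^{-x}$, all $f\in\mathcal F$ satisfy*

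$$Pf\le\frac K{K-1}P_nf+280Kr_0+\frac{x(5+4K)}n.$$

*Proof.* Let $L=K\vee2$, so that $L\le2K$ and $L/(L-1)\le2$. Whenever $T(f)/M\le Pf/L$, the conclusion of Theorem 2 implies

$$Pf\le\frac L{L-1}P_nf+140Mr_0+\frac{(2M+5b)x}n. \tag{4}$$

Here $\operatorname{Var}f\le Pf$, so we may take $b=1$ and $M=L$. It remains to note that $P_nf\ge0$ and $L/(L-1)\le K/(K-1)$. $\square$

The second allows functions of both signs.

**Theorem 4.** *Let $\mathcal F$ consist of $[-1,1]$-valued functions and satisfy (1) with $T(f)=Pf^2$. Suppose that $Pf^2\le BPf$ on $\mathcal F$ for some $B>0$. Let $K>1$, $L=K\vee2$ and $x>0$. With probability larger than $1-e^{-x}$, all $f\in\mathcal F$ satisfy*

$$Pf\le\frac L{L-1}P_nf+140\,(BL\vee2)\,r_0+\frac{x(10+4BK)}n. \tag{5}$$

*In particular, on the same event,*

$$Pf\le\max\Big\{P_nf,\ \frac K{K-1}P_nf\Big\}+280\,(B\vee1)Kr_0+\frac{x(10+4BK)}n.$$

*Proof.* From $(Pf)^2\le Pf^2\le BPf$ we get $0\le Pf\le B\wedge1$. Thus (4) applies with $b=1+(B\wedge1)$ and $M=BL\vee2$. If $BL\ge2$, then $2M+5b\le4BK+10$. Otherwise $B<1$, and $2M+5b=9+5B\le10+4BK$. This proves (5). The second claim follows from $1\le L/(L-1)\le K/(K-1)$ and $L\le2K$. $\square$

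The oracle inequality for empirical risk minimization follows as in [1]. Suppose that $\mathcal F$ is an excess loss class, so that $0\in\mathcal F$. An empirical minimizer $\hat f$ then has $P_n\hat f\le0$. Letting $K$ decrease to $1$ gives $P\hat f\le280(B\vee1)r_0+x(10+4B)/n$ with probability at least $1-e^{-x}$.

### 5.3 The Dependence on $B$ and $K$

The inequality printed in [1, Theorem 4] is

$$Pf\le\frac K{K-1}P_nf+300Kr_0+\frac{x(10+4BK)}n. \tag{6}$$

For $K\ge2$ and $B\le2$ it follows from (5). In general, (5) differs from it by the factor $B$ in front of $r_0$ and by capping the coefficient of $P_nf$ at $2$. We claim no novelty for these repairs. The factor $B$ is in effect present in [2, Theorem 3.3], where it enters through the definition of the fixed point, and we believe that the form with a maximum has been used before. The following example, which plays no part in the proofs above, shows that neither repair can be omitted.

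**Lemma 2.** *Let $B>2$, and let $n\ge B^2/4$ be odd. There is a class satisfying the assumptions of Theorem 4, with $r_0=16/B^2$, that has the following property. If $\alpha\ge0$, and if with probability larger than $1-e^{-1}$ all its members satisfy $Pf\le\alpha P_nf+\Delta$, then*

$$\Delta\ge\frac{Br_0}{32}+\frac\alpha{2n}.$$

*Proof.* Put $p=2/B$. Let an observation consist of independent coordinates $\zeta,\eta,\xi_1,\xi_2,\dots$, where $\zeta$ is a uniform sign, $\eta$ is Bernoulli with mean $p$, and each $\xi_j$ is Bernoulli with mean $1/2$. Let $f_j=(\zeta+\eta\xi_j)/2$. Then

$$|f_j|\le1,\qquad Pf_j=\frac p4,\qquad \frac14\le Pf_j^2\le\frac12=BPf_j.$$

Moreover, $\mathbb E\sup_j|R_nf_j|\le(\mathbb E|R_n\zeta|+\mathbb EP_n\eta)/2\le(n^{-1/2}+p)/2\le p$. The local classes are empty for $s<1/4$, so (1) holds with $\phi(s)=2p\sqrt s$ and $r_0=4p^2$.

Almost surely, some $\xi_j$ vanishes on the whole sample. Since $n$ is odd, $P_n\zeta\le-1/n$ with probability $1/2$. So with probability $1/2$ there is a $j$ with $P_nf_j\le-1/(2n)$, while $Pf_j=Br_0/32$. This event meets every event of probability larger than $1-e^{-1}$, and the claim follows. $\square$

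Take $x=1$ in (6). For any fixed $K$, Lemma 2 shows that (6) fails when $B>9600K$ and $n$ is large, and that the coefficient of $r_0$ must grow linearly in $B$, as it does in (5). For fixed $B$ and $n$, it shows that the coefficient $K/(K-1)$ is incompatible with any remainder that stays bounded as $K$ decreases to $1$.
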